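# Asynchrony Does Not Improve the Privacy of Averaged PDMM with Quadratic Costs, and Can Destroy It

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace perturbation protects private data in distributed optimisation by initialising the primal-dual method of multipliers (PDMM) with noise. Jordan, Li and Heusdens bounded from below the noise variance that survives under random updates, and concluded that asynchronous schemes are at least as private as synchronous ones. We show that the order is reversed for quadratic costs and averaged updates, if the adversary knows the schedule and retains the messages it observes. On every graph and for any data and noise distribution, polynomially many asynchronous iterations determine, with high probability, all that the adversary would see in an infinite synchronous run. The gap can be infinite. For every $\delta>0$ we construct a linear regression problem in which synchronous PDMM leaks at most $\delta$ about a node's data, while asynchronous PDMM reveals those data exactly, at any noise level. For Gaussian average consensus and all but countably many penalty parameters we compute the asynchronous leakage exactly. There, asynchrony can help unaveraged PDMM, but by no more than doubling the noise variance would.

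## 1. Introduction

Networks of devices often have to fit a common model to data that the individual devices do not want to disclose. Distributed optimisation keeps the data local, but the exchanged messages still depend on them. In large networks the nodes are also hard to synchronise, so it matters how the order of the updates affects what these messages reveal.

Homomorphic encryption can hide the messages [2], at a high cost per iteration. The cheaper information-theoretic methods are of three kinds. Differentially private algorithms [3] give up some accuracy. Secret sharing and pairwise masking [4, 5] add random terms that cancel over the network. Subspace perturbation [6] initialises the auxiliary variables of PDMM at random, which leaves the solution unchanged. For synchronous updates, the information it leaks over a whole run has been analysed for average consensus [7] and federated learning [8]. Jordan, Li and Heusdens [1] extended the method to stochastic updates. They proved a lower bound on the noise variance and inferred that asynchrony can only improve privacy.

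Results on other protocols suggest caution. El Mrini et al. [9] attack synchronous gossip by accumulating linear equations, and remark that changing networks may be more vulnerable. Dekker et al. [10] exploit asynchronous updates to attack repeated secure summation. These attacks do not, however, give a general comparison between schedules.

In this paper we determine how far the privacy guarantee of [1] can be taken for quadratic costs, a class that contains both examples in [1]. The adversary knows the schedule and keeps all its observations.

- **Lower bound (Theorem 5.3).** With averaging parameter $\theta<1$, asynchronous PDMM leaks at least as much as synchronous PDMM about every secret. The same holds for every stochastic scheme with equal update probabilities, if $\theta<1/2$ or $\theta$ avoids a countable set.
- **Separation (Theorem 6.1).** In the threat model of [1], the synchronous leakage can be arbitrarily small, or zero, while the asynchronous leakage is infinite.
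- **Exact leakage (Theorem 6.2).** For Gaussian average consensus, with a penalty whose reciprocal is not an integer, asynchrony gains at most a factor two in noise variance. This is attained for $\theta=1$ without eavesdropping.

The variance bound of [1] itself is not in question, and neither are its experiments, which concern the observation made at a single iteration.

## 2. Notations and problem statement

Consider a connected graph with nodes $1,\dots,n$ and $m$ edges. Node $i$ has neighbours $\mathcal N_i$ and degree $d_i$. Each edge carries two directed *links*, and $(j|i)$ is the link from $i$ to $j$. The nodes solve

$$
\text{minimise }\sum_i f_i(x_i)\quad\text{subject to } x_i=x_j \text{ on every edge},\qquad f_i(x)=\tfrac12x^{\rm T}Q_ix-q_i^{\rm T}x,
$$

with $x_i\in\mathbb R^\nu$ and $Q_i\succeq0$. Both $Q_i$ and $q_i$ may be private. Average consensus has $Q_i={\rm I}$. Linear regression with data $(A_i,b_i)$ has $Q_i=A_i^{\rm T}A_i$ and $q_i=A_i^{\rm T}b_i$, and every cost with $Q_i\succ0$ arises in this way.

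## 3. Background

### 3.1. PDMM

We use the iteration of [1]; see [11] for its derivation. Let $z_{i|j}$ be the auxiliary variables and ${\rm A}_{ij}=\pm{\rm I}$ the edge signs of [1]. We remove the signs by setting $y_{i|j}=-{\rm A}_{ij}z_{i|j}$. For a penalty $c>0$, put $G_i=(Q_i+cd_i{\rm I})^{-1}$ and

$$
x_i=G_i\Big(q_i+\sum_{j\in\mathcal N_i}y_{i|j}\Big),\qquad r_{j|i}=2cx_i-y_{i|j}-y_{j|i}. \tag{1}
$$

Let $r^{(k)}$ be the residual $r$ evaluated at $y^{(k)}$. A *pattern* $U$ is a diagonal 0/1 matrix that selects a set of links, and a *schedule* is a sequence of patterns. Iteration $k$ transmits the *messages*

$$
y^{(k)}-y^{(k-1)}=\theta U^{(k)}r^{(k-1)},\qquad \theta\in(0,1]. \tag{2}
$$

The scheme is *averaged* if $\theta<1$. Define $R$ by $(Ry)_{j|i}=2cG_i\sum_l y_{i|l}-y_{i|j}$. Then

$$
r^{(k)}=M_{U^{(k)}}r^{(k-1)},\qquad M_U={\rm I}+\theta(R-{\rm I})U. \tag{3}
$$

*Synchronous* PDMM uses $U^{(k)}={\rm I}$. *Stochastic* PDMM uses i.i.d. patterns, independent of all other variables. We denote their support by $\mathcal U$ and the smallest probability of a pattern in $\mathcal U$ by $p$. *Asynchronous* PDMM is the special case in which one uniformly chosen node is activated and updates all its outgoing links.

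### 3.2. Threat model and privacy metric

An *instance* consists of the costs and $y^{(0)}$. The adversary knows the graph, $c$, $\theta$ and the schedule. It controls a set of passive corrupt nodes. Its *initial knowledge* consists of their costs and both initial values on each of their edges.

It also observes the messages on a fixed set of links, which includes all links to and from corrupt nodes. There is *no eavesdropping* if it observes only these, and *full eavesdropping* if it observes all links. The latter is the model of [1], in which the schedule can be read from the traffic. By (1) and (2), a corrupt node learns $x_i$ from each message that node $i$ sends to it.

The *view* $V$ consists of the schedule, the initial knowledge and all observed messages. We write $V_{\rm syn}$, $V_{\rm sto}$ and $V_{\rm asy}$ for the views of infinite runs, and $V^{(T)}$ for the view after $T$ iterations. A *secret* $S$ is any random variable jointly distributed with the instance, such as the data of an honest node. Its leakage is the mutual information $I(S;V)$. As in [1], messages are exact and the adversary is computationally unbounded.

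## 4. Privacy preservation

The variance of $y^{(k)}$ does not by itself measure privacy. A full eavesdropper obtains $y^{(k)}-y^{(0)}$ by adding up messages, so given the view, $y^{(k)}$ is exactly as uncertain as $y^{(0)}$. To see which part of the initial noise protects the data, define

$$
u_{ij}=\tfrac12\big(y^{(0)}_{i|j}+y^{(0)}_{j|i}\big),\qquad w_{ij}=\tfrac12\big(y^{(0)}_{i|j}-y^{(0)}_{j|i}\big),\qquad \tilde q_i=q_i+\sum_{j\in\mathcal N_i}w_{ij}.
$$

Since $w_{ij}=-w_{ji}$, we have $\sum_i\tilde q_i=\sum_iq_i$. The next lemma adapts the synchronous analysis of [7, 8] to arbitrary schedules. We write $Q=(Q_1,\dots,Q_n)$.

**Lemma 4.1.** *For every schedule and every $\theta\in(0,1]$:*

a) *The messages depend on the instance only through $(Q,\tilde q,u)$.*

b) *Under full eavesdropping, $Q$ and the view determine $r^{(0)}$ once every link has been updated.*

c) *If some node is corrupt, then $Q$, $r^{(0)}$ and the initial knowledge determine $(\tilde q,u)$.*

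*Proof.* At $y^{(0)}$, equation (1) reads

$$
x_i=G_i\Big(\tilde q_i+\sum_ju_{ij}\Big),\qquad r^{(0)}_{j|i}=2cx_i-2u_{ij}. \tag{4}
$$

Together with (2) and (3), this gives a).

An update of a link at iteration $k$ reveals the corresponding entry of $r^{(k-1)}=r^{(0)}+(R-{\rm I})(y^{(k-1)}-y^{(0)})$. The last term is known, which gives b).

For c), the initial $x_i$ is known at a corrupt node. It is then known everywhere, because $r^{(0)}_{j|i}-r^{(0)}_{i|j}=2c(x_i-x_j)$ and the graph is connected. Now (4) gives $u$ and then $\tilde q$. ∎

## 5. Privacy preservation with stochastic PDMM

The bound in [1] uses the fact that, with equal update probabilities $\mu$, the mean of the stochastic iteration is the synchronous iteration with parameter $\theta\mu$. We show that the view of a single sample path already determines the view of this mean path.

This requires that updates do not erase information. Call an instance *regular* if $M_U$ is invertible for all $U\in\mathcal U$.

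**Lemma 5.1.**

a) *For asynchronous PDMM with $\theta<1$, every instance is regular.*

b) *For any $\mathcal U$ and $\theta<1/2$, every instance is regular.*

c) *For any $\mathcal U$, a random instance is almost surely regular for all but countably many $\theta$.*

*Proof.* If $M_Ur=0$, then $v=Ur$ satisfies $(1-\theta)v=-\theta URv$. Moreover, $v=0$ implies $r=0$.

In a), $v$ is supported on the links leaving one node. On those links $Rv$ depends only on the links entering that node. Hence $URv=0$ and $v=0$.

For b), $R$ maps the incoming links of $i$ to its outgoing links by the symmetric matrix $2c\,\mathbf 1\mathbf 1^{\rm T}\otimes G_i-{\rm I}$. Its eigenvalues lie in $[-1,1]$, since $0\prec cd_iG_i\preceq{\rm I}$. Thus $(1-\theta)\|v\|\le\theta\|v\|$, and $v=0$.

For c), $\det M_U$ is a polynomial in $\theta$ of degree at most $2m\nu$ that equals 1 at $\theta=0$. An instance is therefore irregular for at most $2m\nu|\mathcal U|$ values of $\theta$. Over any finite set of values, the probabilities of irregularity sum to at most this number, so only countably many are positive. ∎

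We also need an auxiliary fact about switched linear systems. A *system* of dimension $D\ge2$ consists of a vector $v_0\in\mathbb C^D$ and, for each $U\in\mathcal U$, an invertible matrix $B_U$ and a row vector $h_U$. Under a schedule it has states $v_k=B_{U^{(k)}}v_{k-1}$ and outputs $h_{U^{(k)}}v_{k-1}$. It is *silent* if all outputs vanish under all schedules from $\mathcal U$. A finite schedule is *universal* if it produces a nonzero output in every system of dimension $D$ that is not silent.

Universal inputs go back to Sontag [12], and related switching sequences for invertible systems are studied in [13, 14]. Part a) below is a linear analogue of Kac's recurrence lemma. The overall plan follows the construction of universal traversal sequences [15], and the dimension argument in c) follows [16, 17]. We use Bézout's inequality in this form [16]: the common zero set in $\mathbb C^N$ of any number of polynomials of degree at most $e$ has at most $e^N$ irreducible components.

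**Lemma 5.2.** *Let the patterns be i.i.d. as in Section 3.1, and put $\Lambda=D^2/p$.*

a) *If a system starts outside a subspace $K$, the first time $\rho\ge1$ with $v_\rho\notin K$ satisfies $\mathbb E\rho\le D$.*

b) *If a system is not silent, then after any sequence of patterns the expected wait for a nonzero output is at most $\Lambda$.*

c) *For $\varepsilon\in(0,1)$ there is $T=O(\Lambda^3\log(\Lambda/\varepsilon))$ such that the first $T$ patterns are universal with probability at least $1-\varepsilon$.*

*Proof.* a) Let $v_{s,k}=B_{U^{(k)}}\cdots B_{U^{(s+1)}}v_0$ be the state of a copy started at time $s$. Fix $t$, and let $\mathcal J$ be the set of $s\in\{0,\dots,t\}$ such that $v_{s,k}\in K$ for all $s<k\le t$.

The vectors $v_{s,t}$, $s\in\mathcal J$, are linearly independent. Indeed, suppose that a nontrivial relation has largest index $s'$. Undoing the steps after time $s'$ expresses $v_0=v_{s',s'}$ as a combination of vectors $v_{s,s'}\in K$, which is impossible. Hence

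$$
D\ge\mathbb E|\mathcal J|=\sum_{k=0}^{t}\Pr(\rho>k).
$$

Letting $t\to\infty$ proves a).

b) Define

$$
K_0=\bigcap_U\ker h_U,\qquad K_{j+1}=K_j\cap\bigcap_UB_UK_j .
$$

Since $\dim K_0<D$, the chain is constant from $K_{D-1}$ onwards. Comparing dimensions gives $B_UK_{D-1}=K_{D-1}$ for all $U$. A system starting in $K_{D-1}$ is therefore silent. Our system starts outside $K_{D-1}$, and by invertibility it never enters.

Consider a state $v\in K_j\setminus K_{j+1}$. Then $B_U^{-1}v\notin K_j$ for some $U$. A system started at $B_U^{-1}v$ moves to $v$ in one step with probability at least $p$. By a), the expected time to leave $K_j$ from $v$ is thus at most $D/p$. After at most $D-1$ such stages the state is outside $K_0$.

Whenever the state is outside $K_0$, the next output is nonzero with probability at least $p$. By a), the next such trial begins after at most $D$ steps on average. Trial number $l$ is needed with probability at most $(1-p)^{l-1}$, and this is decided before it begins. The trials therefore take at most $D/p$ steps on average. The total is at most $D^2/p$.

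c) Regard systems as points of $\mathbb C^N$, where $N=D+|\mathcal U|(D^2+D)\le3\Lambda$. Let $X_t\subseteq\mathbb C^N$ be the set on which the first $t$ outputs vanish. These outputs are polynomials of degree at most $t+1$, so $X_t$ has at most $(t+1)^N$ irreducible components. Call a component *bad* if it contains a non-silent system with invertible matrices.

Divide the schedule into $N+1$ phases of $\kappa\lceil2\Lambda\rceil$ steps each, and let $T$ be the total length. At the start of a phase, choose one such system in each bad component. By b) and Markov's inequality, applied $\kappa$ times, all chosen systems produce a nonzero output during the phase, except with probability at most $(T+1)^N2^{-\kappa}$.

If they do, every bad component at the end of the phase is properly contained in a bad component from its start. The largest dimension of a bad component then drops. After $N+1$ successful phases no bad component remains, so the schedule is universal. The failure probability is at most $(N+1)(T+1)^N2^{-\kappa}$. This is below $\varepsilon$ for $\kappa=\lceil C\Lambda\log(\Lambda/\varepsilon)\rceil$ with a large absolute constant $C$. ∎

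**Theorem 5.3.** *Consider stochastic PDMM with quadratic costs, any corrupt nodes and any observed links. Assume that ${\rm I}\in\operatorname{span}\mathcal U$ and that the instance is almost surely regular. Put $\Lambda=(4m\nu)^2/p$.*

*For $\varepsilon\in(0,1)$ there is $T=O(\Lambda^3\log(\Lambda/\varepsilon))$ such that, with probability at least $1-\varepsilon$ over the schedule, $V^{(T)}_{\rm sto}$ determines the complete view of every run on the same instance that uses the same $c$, any averaging parameter, and patterns in $\operatorname{span}\mathcal U$. In particular, for every secret $S$,*

$$
I\big(S;V^{(T)}_{\rm sto}\big)\ge(1-\varepsilon)\,I(S;V_{\rm syn}),\qquad I(S;V_{\rm sto})\ge I(S;V_{\rm syn}). \tag{5}
$$

Equal update probabilities, the hypothesis of [1], mean that $\mathbb EU=\mu{\rm I}$, so they imply ${\rm I}\in\operatorname{span}\mathcal U$. By Lemma 5.1, asynchronous PDMM with $\theta<1$ always satisfies both assumptions.

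*Proof.* Apply Lemma 5.2 with $D=4m\nu$, and fix a universal schedule of length $T$. Take two regular instances that have the same view under it, and mark the second by primes. For a scalar coordinate $\alpha$ of an observed link, form the system

$$
v_0=(r^{(0)},r'^{(0)}),\qquad B_U=M_U\oplus M'_U,\qquad h_U(r,r')=\big(U(r-r')\big)_\alpha .
$$

By (2) and (3), its outputs vanish under the universal schedule. Hence it is silent.

Let $W$ be the span of its reachable states. For all $U\in\mathcal U$,

$$
(B_U-{\rm I})W\subseteq W,\qquad h_UW=0. \tag{6}
$$

Both $B_U-{\rm I}$ and $h_U$ are linear in $U$, so (6) holds on all of $\operatorname{span}\mathcal U$. Changing the averaging parameter only rescales $U$. In every run covered by the theorem, the pair of residuals therefore stays in $W$, and the two instances produce equal observed messages. Their initial knowledge is equal by assumption.

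Thus, on regular instances, the view of each such run is a function of the view under the universal schedule. This function is Borel, since both views are continuous maps on the $\sigma$-compact set of regular instances.

The schedule is part of the view and is independent of the secret and the instance. So $I(S;V_{\rm sto}^{(T)})$ is the average of the leakages under fixed schedules. By data processing, each universal schedule leaks at least $I(S;V_{\rm syn})$. This gives the first inequality in (5), and $\varepsilon\to0$ gives the second. ∎

## 6. Examples

Throughout this section $y^{(0)}\sim\mathcal N(0,\sigma^2{\rm I})$, with $\sigma>0$, independently of the data.

### 6.1. Linear regression

Take the complete graph on $n\ge11$ nodes with full eavesdropping. Nodes 1 and 2 are honest, node $n$ is corrupt, and the others may be either. Every honest node then has an honest neighbour, as required in [1].

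Identify $\mathbb R^{36}$ with $\mathbb C^9\times\mathbb C^9$, write $v=(v',v'')$, and fix a unit vector $e$. Let $\Omega$ be a Haar-distributed $9\times9$ unitary matrix. Let $\Phi$ be the standard normal quantile of $\arg(\det\Omega)/2\pi\in[0,1)$, and let $S\sim\mathcal N(0,1)$ be independent of $\Omega$. For $\tau\ge0$, set

$$
J=\begin{pmatrix}0&\Omega\\ \Omega^*&0\end{pmatrix},\qquad (Q_1,q_1)=(2{\rm I}+J,\ \tau\Phi e),\qquad (Q_2,q_2)=({\rm I},\ Se),
$$

and $(Q_j,q_j)=({\rm I},0)$ for $j\ge3$. Since $J^2={\rm I}$, all Hessians have eigenvalues in $\{1,3\}$. Different nodes hold independent data, and $S$ is the entire private data of node 2.

**Theorem 6.1.** *For this problem, every $c>0$ and every $\theta\in(0,1]$:*

a) *If $\tau>0$, then $I(S;V_{\rm syn})\le\frac12\log(1+\tau^{-2}+2\sigma^{-2})$. If $\tau=0$, then $I(\Phi;V_{\rm syn})=0$.*

b) *For all $\tau$ and $\sigma$, the view $V_{\rm asy}$ determines $S$ and $\Phi$ with probability one if $\theta<1$, and with positive probability if $\theta=1$. In both cases $I(S;V_{\rm asy})=I(\Phi;V_{\rm asy})=\infty$.*

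The reason is that the synchronous run probes $\Omega$ in too few directions to say anything about its determinant, whereas separate activations probe it in all directions.

*Proof.* a) Let $\omega=e^{\rm T}w_{12}\sim\mathcal N(0,\sigma^2/2)$, using the real inner product. Obtain $\bar y$ from $y^{(0)}$ by subtracting $\omega e$ from $y_{1|2}$ and adding it to $y_{2|1}$. This is the orthogonal projection that removes $\omega$, so $\bar y$ and $\omega$ are independent. By Lemma 4.1a), the view is unchanged if we start from $\bar y$ with

$$
q_1=(\tau\Phi+\omega)e,\qquad q_2=(S-\omega)e .
$$

In that run, consider the sums

$$
a_1=\sum_{j>1}y_{1|j},\qquad a_2=\sum_{j>1}y_{j|1},\qquad a_3=\sum_{j,l>1,\ j\ne l}y_{j|l},\qquad X=\sum_{j>1}x_j .
$$

With $g=1/(1+c(n-1))$ and $\lambda=2+c(n-1)$, equation (1) gives

$$
X=g(q_2+a_2+a_3),\qquad x_1=\frac{(\lambda{\rm I}-J)(q_1+a_1)}{\lambda^2-1}.
$$

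A synchronous step adds to $a_1$, $a_2$ and $a_3$, respectively,

$$
\theta(2cX-a_1-a_2),\qquad \theta\big(2c(n-1)x_1-a_1-a_2\big),\qquad \theta\big(2c(n-2)X-2a_3\big).
$$

Let $v_1,v_2,v_3$ be the initial values of these sums and let $v_4=e$. By induction and $J^2={\rm I}$, every iterate of $x_1$ is a real linear combination of the eight vectors $v_l$, $Jv_l$. The only random quantities in its coefficients are $\tau\Phi+\omega$ and $S-\omega$. No other node uses $\Omega$. Hence $V_{\rm syn}$ is a function of

$$
\Gamma=(\bar y,Jv_1,\dots,Jv_4),\qquad \tau\Phi+\omega,\qquad S-\omega. \tag{7}
$$

We claim that $\Phi$ is standard normal and independent of $\Gamma$. Condition on $\bar y$, and let $E'$ and $E''$ be the complex spans of the $v_l'$ and of the $v_l''$. Then $\Gamma$ is determined by $\Omega|_{E''}$ and $\Omega^*|_{E'}$.

Condition also on $\Omega|_{E''}$. The remaining part of $\Omega$ is a uniformly distributed isometry from $(E'')^\perp$ onto $(\Omega E'')^\perp$. Since $\dim(E'+\Omega E'')\le8$, there is a unit vector $b\in\mathbb C^9$ orthogonal to $E'+\Omega E''$. For $|\zeta|=1$, put $H={\rm I}+(\zeta-1)bb^*$. The map $\Omega\mapsto H\Omega$ preserves the conditional distribution. It leaves $\Omega|_{E''}$ and $\Omega^*|_{E'}$ unchanged and multiplies $\det\Omega$ by $\zeta$. So $\det\Omega$ is uniform on the unit circle given $\Gamma$, which proves the claim.

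It follows that $S$, $\omega$, $\Phi$ and $\Gamma$ are mutually independent. For $\tau=0$, the variables in (7) are independent of $\Phi$. For $\tau>0$,

$$
I(S;V_{\rm syn})\le I(S;\ S+\tau\Phi,\ S-\omega)=\tfrac12\log(1+\tau^{-2}+2\sigma^{-2}).
$$

b) Consider a schedule that starts with the 19 activations

$$
1,2,1,3,1,\dots,1,10,1 \tag{8}
$$

and later activates every node. For $j=2,\dots,10$, let $\delta_j$ be the message from $j$ to node 1 during (8). Between the two surrounding activations of node 1, the vector $x_1$ changes by $G_1\delta_j$. The adversary sees $\delta_j$, and node $n$ learns $x_1$. It therefore knows $J\delta_j=\lambda\delta_j-(\lambda^2-1)G_1\delta_j$, and hence $\Omega\delta_j''$.

Node $n$ is inactive during (8), so $y^{(0)}_{j|n}$ is first used when $j$ is activated. It enters $\delta_j$ with coefficient $2c\theta g\ne0$. Given $\delta_2,\dots,\delta_{j-1}$, the vector $\delta_j$ thus has a density. Almost surely $\delta_2'',\dots,\delta''_{10}$ form a basis of $\mathbb C^9$, and then $\Omega$ and $\Phi$ are determined. All Hessians are now known, so Lemma 4.1b) and c) give $\sum_i\tilde q_i=(\tau\Phi+S)e$. This determines $S$.

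For $\theta<1$, Theorem 5.3 shows that $V_{\rm asy}$ almost surely determines the view of such a schedule. For $\theta=1$, the random schedule is itself of this form with probability $n^{-19}$. In both cases a Gaussian variable is recovered exactly on a set of schedules of positive probability, so the leakage is infinite. ∎

Taking $\tau$ and $\sigma$ large makes the synchronous leakage about node 2 smaller than any $\delta>0$.

### 6.2. Average consensus

Let $\nu=1$, $Q_i=1$ and $q_i=S_i$, with the $S_i$ independent standard normal variables. Assume that at least one node is corrupt, and let $L$ be the Laplacian of the subgraph induced by the honest nodes.

Suppose the vector of honest data is observed in independent Gaussian noise with covariance $\beta L$. Gaussian conditioning leaves $S_i$ with variance $1-[({\rm I}+\beta L)^{-1}]_{ii}$, so its leakage is

$$
F_i(\beta)=-\tfrac12\log\Big(1-\big[({\rm I}+\beta L)^{-1}\big]_{ii}\Big).
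$$

This variance formula is known for pairwise masking [5]. If $i$ has an honest neighbour, $F_i$ is strictly decreasing.

**Theorem 6.2.** *Let $i$ be an honest node.*

a) *With full eavesdropping, $I(S_i;V)=F_i(\sigma^2/2)$ for every $\theta\in(0,1]$ and every schedule that updates all links.*

b) *With no eavesdropping, $\theta<1$ and $c\ne1$, we still have $I(S_i;V_{\rm asy})=F_i(\sigma^2/2)$.*

c) *With no eavesdropping, $\theta=1$ and $1/c\notin\mathbb Z$, we have $I(S_i;V_{\rm asy})=F_i(\sigma^2)$. If in addition every honest node has a corrupt neighbour, then $I(S_i;V_{\rm syn})=F_i(\sigma^2/2)$.*

*Proof.* a) By Lemma 4.1, the view is equivalent to $(\tilde q,u)$ together with the initial knowledge. Subtract the known $w_{jl}$ on edges with a corrupt end. What remains of $\tilde q$ at the honest nodes is their data in noise of covariance $\sigma^2L/2$. These data and this noise are independent of $u$ and of the initial knowledge.

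b) Put $\gamma_j=2c/(1+cd_j)$. Since $\gamma_j=1$ only if $d_j=c=1$, we have $\gamma_j\notin\{0,1\}$. Call a link *known* if $V_{\rm asy}$ determines its residual after every finite sequence of activations from $y^{(0)}$. By Theorem 5.3, the observed links are almost surely known.

Suppose $(l|j)$ is known, and let $k\in\mathcal N_j$. Activating $k$ changes $r_{l|j}$ by $\theta\gamma_jr_{j|k}$ if $k\ne l$, and by $\theta(\gamma_j-1)r_{j|k}$ if $k=l$. So if one link leaving $j$ is known, all links entering $j$ are known. By connectivity all links are known. Thus $r^{(0)}$ is determined, and Lemma 4.1a) and c) give the same equivalence as in a).

c) Let $\xi_j$ be the value of $x_j$ at the latest activation of $j$. Before its first activation, let $\xi_j$ be the value $\xi_j^{(0)}$ that it will compute then. For $\theta=1$, activating $j$ sets $y_{l|j}=2cx_j-y_{j|l}$.

Suppose $j$ is activated again, and let $\mathcal A$ be the set of its neighbours activated since its previous turn. For $l\in\mathcal A$, the variable $y_{j|l}$ has changed by $2c(\xi_l-\xi_j)$ in the meantime. Hence

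$$
\xi_j\leftarrow\xi_j+\gamma_j\sum_{l\in\mathcal A}(\xi_l-\xi_j). \tag{9}
$$

This map is invertible, because $1/c\notin\mathbb Z$ implies $\gamma_j|\mathcal A|\ne1$.

For neighbours $l$ and $j$, write $l\prec j$ if $l$ is activated first. At the first activation of $j$,

$$
(1+cd_j)\xi_j^{(0)}=\hat S_j+2c\sum_{l\prec j}\xi_l,\qquad \hat S_j=S_j+\sum_{l\succ j}y^{(0)}_{j|l}-\sum_{l\prec j}y^{(0)}_{l|j}.
$$

So $\xi^{(0)}$ and $\hat S$ are related by an invertible triangular map. The view is therefore a function of the schedule, $\hat S$ and the initial knowledge.

Conversely, we show that the values computed by a corrupt node $o$ almost surely determine $\xi^{(0)}$. Suppose all nodes have been active, and run (9) from some $\xi\ne0$. Activate the nodes in turn. By invertibility, some node $j$ computes a nonzero value, and we stop there. Next activate a neighbour $l$ of $j$. If it computes zero, activate $j$ and then $l$ again, after which $l$ computes $\gamma_l(1-\gamma_j)\xi_j\ne0$. Continuing along a path, node $o$ computes a nonzero value within $4n$ steps in total.

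Consider the subspace of vectors $\xi^{(0)}$ for which $o$ has so far computed only zeros. While it is nontrivial, its dimension drops with probability at least $n^{-4n}$ in each block of $4n$ steps. Almost surely it becomes trivial, and then $\hat S$ is determined. Each honest edge contributes to $\hat S$ one variable of variance $\sigma^2$, with opposite signs at its two ends. As in a), the leakage is $F_i(\sigma^2)$.

Finally, if every honest node has a corrupt neighbour, all synchronous iterates $x_j$ are visible. The first iteration reveals $S_j+\sum_ly^{(0)}_{j|l}$ and the second reveals $S_j-\sum_ly^{(0)}_{l|j}$. Their mean is $\tilde q_j$, so the leakage reaches the value in a), which is an upper bound. ∎

Part c) shows that (5) can fail for $\theta=1$, so regularity cannot be dropped from Theorem 5.3. It also limits the possible gain. For $1/c\notin\mathbb Z$ and any observed links, asynchronous PDMM with noise variance $\sigma^2$ leaks at least $F_i(\sigma^2)$. Synchronous PDMM with noise variance $2\sigma^2$ leaks at most this amount.

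Part b) says that a single corrupt node learns as much as it would with full eavesdropping. For example, take a star with an honest centre, one corrupt leaf and $k\ge2$ honest leaves, and no eavesdropping. By linearity and symmetry, $V_{\rm syn}$ depends on the data of the honest leaves only through their sum. Since $[({\rm I}+\beta L)^{-1}]_{ii}\ge1/(1+\beta)$ for an honest leaf $i$, the assumptions of b) give

$$
I(S_i;V_{\rm syn})\le\tfrac12\log\frac{k}{k-1},\qquad I(S_i;V_{\rm asy})\ge\tfrac12\log\Big(1+\frac2{\sigma^2}\Big).
$$

For fixed $\sigma$, asynchrony increases the leakage by a factor at least proportional to $k$.

## 7. Conclusion

For quadratic costs and averaged updates, the variance bound of [1] cannot be turned into a privacy advantage over a whole run. Asynchronous PDMM reveals all that synchronous PDMM reveals, and it can disclose data that the synchronous scheme protects to any prescribed level. For unaveraged Gaussian consensus with $1/c\notin\mathbb Z$, the largest advantage is a factor two in noise variance, and it disappears under full eavesdropping. The results assume exact messages and a known schedule. Non-quadratic costs, quantised messages and hidden schedules are not covered.
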